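# A Short Proof of the Rate for Contrastive Learning from Pairwise Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Yang, Xie and Wang (2018) showed that a low-rank score matrix can be estimated at a nearly optimal rate from pairwise measurements whose exponential family is unknown. We give a short proof of their theorem. Convexity reduces the problem to one deviation bound on one nuclear norm ball, and that bound follows from a single exponential moment. The proof needs no peeling, no restricted strong convexity, no bound on the empirical gradient, and no concentration theorem. Beyond elementary probability and linear algebra, it quotes only the Golden–Thompson inequality. It also removes the original upper limit on the sample size and allows unbounded responses.

## 1 Introduction

Preference data often record how a user rates one item against another. When the law of these measurements is known, the users' scores can be estimated by penalized likelihood. Chen et al. (2018) assume only that the law belongs to some natural exponential family. They eliminate the unknown base measure by fitting a logistic loss to the differences between observations. Their main result, Theorem 4.4, bounds the Frobenius error of this contrastive estimator.

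Their proof, as outlined in their §4, has two probabilistic parts. The first establishes restricted strong convexity of the empirical loss by concentration and peeling. The second bounds the spectral norm of the gradient by expanding a moment generating function and applying the matrix Bernstein inequality to each moment. Both must handle the dependence among the differences.

In this note, we never differentiate the empirical loss. We use only that the logistic function is convex and 1-Lipschitz, and we take curvature from the population loss, where it is a direct computation. One random supremum remains. Inside its exponential moment, each centered loss term can be replaced by a linear term with a random sign. The resulting sum of independent matrices is controlled by the trace of its exponential.

**Related Work:** The contrastive loss comes from the pairwise conditional likelihood of Liang and Qin (2000); see also Ning et al. (2017). The two-part analysis follows the pattern of Negahban and Wainwright (2012) and Lu and Negahban (2015). Restricted strong convexity remains the approach in recent work on related pairwise problems (A et al., 2025; Li et al., 2026). For matrix completion, Liu and Weng (2024) remove an upper limit on the sample size by refining the peeling step. We know of no second proof of the theorem of Chen et al.

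Our approach belongs to another line of work. Localization by convexity is taken from van de Geer (2008). Elsener and van de Geer (2018) and Alquier et al. (2019) treat Lipschitz losses with a nuclear norm penalty for independent loss terms, and Chinot et al. (2020) replace the peeling in the latter by a convexity argument. The closest argument to ours is that of Rejchel (2015) for pairwise losses with an $\ell_1$ penalty. He combines localization and averaging over permutations with a Talagrand-type concentration inequality, and then bounds an expected supremum by the contraction principle. We keep the first two steps, dispense with the third, and prove the required form of the fourth in a few lines.

The remaining ingredients also have known sources. Averaging over permutations is due to Hoeffding (1963), and is used by Clémençon et al. (2008) and by Chen et al. Lemma B.1 is a one-step exponential form of symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12). Belloni and Chernozhukov (2011), among others, apply these tools inside an exponential moment. The trace iteration is that of Ahlswede and Winter (2002), and the splitting of the nuclear norm is that of Recht et al. (2010).

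**Main Contribution:** (i) We prove the full theorem of Chen et al. from one probabilistic estimate, without using any of their lemmas or any theorem on empirical processes. (ii) The same proof covers every $n\ge2$ and sub-exponential responses, with explicit constants.

**Organization:** The model is recalled in §2 and the estimator in §3. The theorem is stated in §4, and §5 concludes. The complete proof is in §A and §B. Unattributed statement numbers refer to this note.

**Notation:** We write $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$. The entrywise maximum, spectral, nuclear and Frobenius norms are $\|\cdot\|_\infty$, $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_{\mathrm F}$. The standard basis vectors are $e_j$, and $\preceq$ is the semidefinite order. A random sign is uniform on $\{-1,1\}$ and independent of everything else. Throughout,
$$d=\min\{d_1,d_2\},\qquad D=d_1+d_2 .$$

## 2 Background

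There are $d_1$ users and $d_2\ge2$ items. The score matrix $\Theta^*$ has rank at most $r$, where $r\geq 1$, and lies in
$$\mathcal C(\alpha)=\Big\{\Theta\in\mathbb R^{d_1\times d_2}:\ \|\Theta\|_\infty\le\alpha,\ \textstyle\sum_k\Theta_{j,k}=0\text{ for every }j\Big\}.$$
To make a measurement, draw a user $j$ and a pair $(k,\ell)$ of distinct items uniformly and independently, and set $M=e_j(e_k-e_\ell)^\top$. Given $M$, the response $Y$ has density
$$p(y;\theta)=e^{y\theta-b(\theta)}f(y),\qquad\theta=\langle M,\Theta^*\rangle,\tag{2.1}$$
with respect to a fixed measure $\mathrm dy$, such as Lebesgue or counting measure. The function $f$ is unknown, and the law is not a point mass. We observe $n\ge2$ independent copies $(y_i,M^{(i)})$ of $(Y,M)$.

## 3 Contrastive Representation Learning

This section recalls the estimator and identifies the one random quantity that we need to control.

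**Contrastive Estimator:** Let $h(x)=\log(1+e^{-x})$ and $Z_{p,q}=(y_p-y_q)(M^{(p)}-M^{(q)})$. The estimator of Chen et al. is
$$\widehat\Theta\in\operatorname*{argmin}_{\Theta\in\mathcal C(\alpha)}\ L_n(\Theta)+\lambda\|\Theta\|_*,\qquad L_n(\Theta)=\binom n2^{-1}\sum_{p<q}h\big(\langle Z_{p,q},\Theta\rangle\big).\tag{3.1}$$
The function $h$ is convex and 1-Lipschitz. Its second derivative $\psi(x)=e^x/(1+e^x)^2$ is even and decreases on $[0,\infty)$. Each $Z_{p,q}=Z_{q,p}$ is distributed as
$$Z=(Y-Y')(M-M'),$$
where $(Y',M')$ is an independent copy of $(Y,M)$.

**Why Does One Ball Suffice?** Define the empirical and population excess losses
$$\mathcal E_n(\Delta)=L_n(\Theta^*+\Delta)-L_n(\Theta^*),\qquad\mathcal E(\Delta)=\mathbb E\,\mathcal E_n(\Delta).$$
For $\rho>0$, let
$$T_\rho=\{\Delta:\Theta^*+\Delta\in\mathcal C(\alpha),\ \|\Delta\|_*\le\rho\},\qquad G_\rho=\sup_{T_\rho}\,(\mathcal E-\mathcal E_n).$$
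By convexity, every point of the segment from $\Theta^*$ to $\widehat\Theta$ has objective value at most that of $\Theta^*$. If the error were outside $T_\rho$, one such point would be at nuclear distance exactly $\rho$ from $\Theta^*$. A bound on $G_\rho$ for one suitable radius rules this out.

## 4 Main Results

We state two regularity conditions and then the theorem. For independent $X\sim p(\cdot;\theta)$ and $X'\sim p(\cdot;\theta')$, let
$$m_\alpha(\theta,\theta')=\mathbb E\big[(X-X')^2\,\psi(8\alpha|X-X'|)\big]>0.$$

**Assumption 4.1** (Continuity). The function $m_\alpha$ is continuous.

As in Chen et al. (2018, equation (4.4)), $\beta>0$ denotes any constant such that
$$\frac12\,\mathbb E\Big[m_\alpha\big(\langle M,\Theta^*\rangle,\langle M',\Theta^*\rangle\big)\,\langle M-M',\Delta\rangle^2\Big]\ge\frac{\beta}{d_1d_2}\|\Delta\|_{\mathrm F}^2\tag{4.1}$$
for all $\Delta$ with zero row sums. Assumption 4.1 serves only to supply such a constant. Indeed, $\mathbb EM=0$, so for these $\Delta$,
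$$\mathbb E\langle M-M',\Delta\rangle^2=\frac{2\sum_{j,k,\ell}(\Delta_{j,k}-\Delta_{j,\ell})^2}{d_1d_2(d_2-1)}=\frac{4\|\Delta\|_{\mathrm F}^2}{d_1(d_2-1)}.$$
Hence one valid choice is $\beta=2\min_{[-2\alpha,2\alpha]^2}m_\alpha$.

**Proposition 4.2.** If $\Theta^*+\Delta\in\mathcal C(\alpha)$, then $\mathcal E(\Delta)\ge\beta\|\Delta\|_{\mathrm F}^2/(d_1d_2)$.

*Proof.* See §B.1. $\square$

**Assumption 4.3** (Tails). There is a constant $\nu>0$ with $\mathbb E[e^{|Y|/\nu}\mid M]\le e$.

The boundedness assumption of Chen et al., that $\max_i|y_i|\le\nu$ almost surely, implies Assumption 4.3 with the same $\nu$. Gaussian and Poisson responses also satisfy Assumption 4.3, with $\nu$ independent of $n$.

**Theorem 4.4.** Suppose that Assumptions 4.1 and 4.3 hold. Fix $\delta\in(0,1)$, put $u=\log(D/\delta)$, and fix
$$\lambda\ge128\,\nu\Big(\sqrt{\frac u{nd}}+\frac un\Big).\tag{4.2}$$
With probability at least $1-\delta$, every minimizer in (3.1) satisfies
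$$\frac1{\sqrt{d_1d_2}}\|\widehat\Theta-\Theta^*\|_{\mathrm F}\le\frac{5\lambda\sqrt{rd_1d_2}}\beta.\tag{4.3}$$
In particular, if $\lambda=C'\nu\,(1/\sqrt{nd}+1/n)\log D$ with $C'\ge256$, then with probability at least $1-1/(d_1+d_2)$,
$$\frac1{\sqrt{d_1d_2}}\|\widehat\Theta-\Theta^*\|_{\mathrm F}\le5C'\,\frac\nu\beta\bigg(\sqrt{\frac{r\max\{d_1,d_2\}}n}+\frac{\sqrt{rd_1d_2}}n\bigg)\log(d_1+d_2).\tag{4.4}$$

*Proof Sketch.* The full proof is in §A. For any fixed $\rho$, an exponential moment gives $G_\rho\le\lambda\rho/2$ with probability at least $1-\delta$. For $\rho=16r\lambda d_1d_2/\beta$, the population excess loss and the change in the penalty add up to at least $3\lambda\rho/4$ whenever $\|\Delta\|_*=\rho$. So the error lies in $T_\rho$, where the same inequality bounds its Frobenius norm. $\square$

Since $\nu/\beta\le\max\{1/(\alpha\beta),\nu/\beta\}$, the bound (4.4) implies Theorem 4.4 of Chen et al., for the same estimator, the same $\beta$ and the same form of $\lambda$. Their hypothesis $n\le C(\alpha^4\beta^2)^{-1}(d_1d_2)^{2/3}\log D$ is not needed, as they anticipated. Taking equality in (4.2) with $\delta=1/D$ also improves $\log D$ to $\sqrt{\log D}$ in the first term.

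## 5 Conclusion

The rate of the contrastive estimator follows from the curvature of the population loss and one exponential moment. The exponential family is used only to show that the population gradient vanishes at $\Theta^*$. The dependence among the differences costs one application of Jensen's inequality.

## A Proof of Theorem 4.4

The probabilistic input is the following lemma, proved in §B.2.

**Lemma A.1.** Under Assumption 4.3 and (4.2), $\mathbb P(G_\rho\le\lambda\rho/2)\ge1-\delta$ for each fixed $\rho>0$.

We first bound the change in the penalty. Let $P$ and $Q$ project orthogonally onto the orthogonal complements of the column and row spaces of $\Theta^*$. Split any $\Delta$ into
$$\Delta_\perp=P\Delta Q,\qquad\Delta_\parallel=(I-P)\Delta+P\Delta(I-Q).$$
These parts are orthogonal and $\Delta_\parallel$ has rank at most $2r$, so $\|\Delta_\parallel\|_*\le\sqrt{2r}\|\Delta\|_{\mathrm F}$. The matrices $\Theta^*$ and $\Delta_\perp$ have orthogonal row spaces and orthogonal column spaces, so their nuclear norms add. Therefore
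$$\|\Theta^*+\Delta\|_*-\|\Theta^*\|_*\ge\|\Delta_\perp\|_*-\|\Delta_\parallel\|_*\ge\|\Delta\|_*-\sqrt{8r}\,\|\Delta\|_{\mathrm F}.\tag{A.1}$$

Set $\kappa=\beta/(d_1d_2)$ and $\rho=16r\lambda/\kappa$, and suppose that $G_\rho\le\lambda\rho/2$. Let $\Delta=s(\widehat\Theta-\Theta^*)$, where $s$ is the largest number in $(0,1]$ for which $\|\Delta\|_*\le\rho$. Then $\Delta\in T_\rho$, and
$$\begin{aligned}
0&\ge\mathcal E_n(\Delta)+\lambda\big(\|\Theta^*+\Delta\|_*-\|\Theta^*\|_*\big)\\
&\ge\kappa\|\Delta\|_{\mathrm F}^2-\tfrac12\lambda\rho+\lambda\|\Delta\|_*-\lambda\sqrt{8r}\,\|\Delta\|_{\mathrm F}\\
&\ge\tfrac12\kappa\|\Delta\|_{\mathrm F}^2+\lambda\|\Delta\|_*-\tfrac34\lambda\rho .
\end{aligned}$$
The first line uses convexity and the optimality of $\widehat\Theta$. The second uses Proposition 4.2, the bound on $G_\rho$, and (A.1). The third uses $\lambda\sqrt{8r}\,x\le\kappa x^2/2+4r\lambda^2/\kappa$ and $4r\lambda^2/\kappa=\lambda\rho/4$.

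It follows that $\|\Delta\|_*<\rho$, which forces $s=1$. The same inequality now gives
$$\|\widehat\Theta-\Theta^*\|_{\mathrm F}^2\le\frac{3\lambda\rho}{2\kappa}=\frac{24r\lambda^2}{\kappa^2},$$
proving (4.3). For (4.4), take $\delta=1/D$. Then $\sqrt u\le u=2\log D$, so the stated $\lambda$ satisfies (4.2). Substitute it into (4.3) and use $d_1d_2/d=\max\{d_1,d_2\}$. $\square$

## B Proofs of Auxiliary Results

### B.1 Proof of Proposition 4.2

For $\Theta\in\mathcal C(\alpha)$ we have $|\langle Z,\Theta\rangle|\le4\alpha|Y-Y'|$. Taylor's theorem and the monotonicity of $\psi$ give
$$h(\langle Z,\Theta^*+\Delta\rangle)-h(\langle Z,\Theta^*\rangle)\ge h'(\langle Z,\Theta^*\rangle)\langle Z,\Delta\rangle+\tfrac12\psi(8\alpha|Y-Y'|)\langle Z,\Delta\rangle^2 .$$
The mean of the last term is the left side of (4.1). It remains to show that the linear term has mean zero. Condition on $M,M'$, and let $\theta,\theta'$ be the corresponding natural parameters. By (2.1) and $h'(x)=-1/(1+e^x)$, the conditional mean is
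$$-\langle M-M',\Delta\rangle\,e^{-b(\theta)-b(\theta')}\iint\frac{(y-y')f(y)f(y')}{e^{-y\theta-y'\theta'}+e^{-y\theta'-y'\theta}}\,\mathrm dy\,\mathrm dy' .$$
The integral converges absolutely because $|h'|\le1$ and $Y$ is integrable. It vanishes because exchanging $y$ and $y'$ reverses its sign. $\square$

### B.2 Proof of Lemma A.1

Fix $t\in(0,1]$ and put $c=t/(16\nu\rho)$. On the compact set $T_\rho$, define the random functions
$$g(\Delta)=c\big[h(\langle Z,\Theta^*+\Delta\rangle)-h(\langle Z,\Theta^*\rangle)\big],\qquad z(\Delta)=c\langle Z,\Delta\rangle .$$
Thus $\mathbb Eg=c\,\mathcal E$. Since $h$ is 1-Lipschitz,
$$|g|\le|z|,\qquad|g(\Delta)-g(\Delta')|\le|z(\Delta)-z(\Delta')|.\tag{B.1}$$
All suprema below are over $T_\rho$. They are attained and measurable, since the functions are continuous. We prove two inequalities for a single copy of $Z$ and then iterate them.

**Lemma B.1** (Replacement). For every fixed continuous $w:T_\rho\to(0,\infty)$ and a random sign $\varepsilon$,
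$$\mathbb E\sup we^{\mathbb Eg-g}\le\mathbb E\sup we^{2\varepsilon z}.$$

*Proof.* Let $a_\pm=\sup we^{\pm2g}$, attained at $\Delta_\pm$. Let $A\ge B$ be the two numbers $\sup we^{\pm2z}$ in decreasing order. The arithmetic–geometric mean inequality and Jensen's inequality give $e^{\mathbb Eg-g}\le\frac12(\mathbb Ee^{2g}+e^{-2g})$. So the left side of the claim is at most $\frac12\mathbb E(a_++a_-)$, while the right side equals $\frac12\mathbb E(A+B)$.

By (B.1), we have $a_\pm\le\sup we^{2|z|}=A$ and
$$a_+a_-\le w(\Delta_+)w(\Delta_-)\,e^{2|z(\Delta_+)-z(\Delta_-)|}\le AB.$$
Hence $0\le(A-a_+)(A-a_-)\le A\,(A+B-a_+-a_-)$, which gives $a_++a_-\le A+B$. $\square$

For $W\in\mathbb R^{d_1\times d_2}$, let $\widetilde W=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$. This symmetric $D\times D$ matrix has largest eigenvalue $\|W\|_2$. We use the Golden–Thompson inequality (Golden, 1965; Thompson, 1965): for real symmetric matrices $S$ and $S'$,
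$$\mathrm{Tr}\,e^{S+S'}\le\mathrm{Tr}(e^Se^{S'}).$$

**Lemma B.2** (Trace growth). Let $K=t\widetilde Z/(8\nu)$. For every fixed symmetric $D\times D$ matrix $S$ and a random sign $\varepsilon$,
$$\mathbb E\,\mathrm{Tr}\,e^{S+\varepsilon K}\le e^{t^2/d}\,\mathrm{Tr}\,e^S .$$

*Proof.* Write $K=t\xi H/2$, where $\xi=(Y-Y')/\nu$ and $H=(\widetilde M-\widetilde M')/4$. We have
$$\widetilde M^2=\mathrm{diag}\big(2e_je_j^\top,\ (e_k-e_\ell)(e_k-e_\ell)^\top\big)\preceq2\,\mathrm{diag}\big(e_je_j^\top,\ e_ke_k^\top+e_\ell e_\ell^\top\big),$$
so $\widetilde M^2\preceq2I$ and $\mathbb E\widetilde M^2\preceq4I/d$. Since $H^2\preceq(\widetilde M^2+\widetilde M'^2)/8$, it follows that $\|H\|_2\le1$ and $\mathbb EH^2\preceq I/d$.

For $|x|\le1$, the power series of $\cosh$ gives
$$\cosh(x\xi)\le1+x^2(\cosh\xi-1)\le1+x^2e^{|\xi|}/2.$$
Apply this to the eigenvalues of $tH/2$. Assumption 4.3 gives $\mathbb E[e^{|\xi|}\mid M,M']\le e^2<8$, so
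$$\mathbb Ee^{\varepsilon K}=\mathbb E\cosh K\preceq I+t^2\,\mathbb EH^2\preceq e^{t^2/d}I .$$
The claim follows from the Golden–Thompson inequality and $e^S\succeq0$. $\square$

*Proof of Lemma A.1.* Let $N=\lfloor n/2\rfloor\ge n/3$. By symmetry, $L_n(\Theta)$ is the average, over all permutations $\pi$ of the observations, of
$$\frac1N\sum_{i=1}^Nh\big(\langle Z_{\pi(2i-1),\pi(2i)},\Theta\rangle\big).$$
For each $\pi$, these $N$ matrices come from disjoint pairs, so they are independent copies of $Z$. Let $Z_1,\dots,Z_N$ be such copies, define $g_i,z_i,K_i$ from $Z_i$ as above, and let $\varepsilon_1,\dots,\varepsilon_N$ be random signs. Then
$$\begin{aligned}
\mathbb Ee^{cNG_\rho}&\le\mathbb E\sup\exp\sum_{i=1}^N(\mathbb Eg_i-g_i)\\
&\le\mathbb E\sup\exp\sum_{i=1}^N2\varepsilon_iz_i\\
&\le\mathbb E\,\mathrm{Tr}\exp\sum_{i=1}^N\varepsilon_iK_i\\
&\le De^{Nt^2/d}.
\end{aligned}$$
The four inequalities hold for the following reasons.

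1. The map $F\mapsto\exp(\sup F)$ is convex, so Jensen's inequality applies to the average over $\pi$.
2. Apply Lemma B.1 for $i=1,\dots,N$ in turn. At step $i$, condition on all $(Z_p,\varepsilon_p)$ with $p\ne i$, and take $w=\exp\{\sum_{p<i}2\varepsilon_pz_p+\sum_{p>i}(\mathbb Eg_p-g_p)\}$.
3. By duality of the nuclear and spectral norms, $\sup\sum_i2\varepsilon_iz_i\le2c\rho\|\sum_i\varepsilon_iZ_i\|_2$. Since $2c\rho=t/(8\nu)$, this bound is the largest eigenvalue of $\sum_i\varepsilon_iK_i$.
4. Apply Lemma B.2 conditionally to remove one summand at a time, ending with $\mathrm{Tr}\,I=D$.

By Markov's inequality, $cNG_\rho\le Nt^2/d+u$ with probability at least $1-De^{-u}=1-\delta$. With $t=\min\{1,\sqrt{du/n}\}$, this gives
$$G_\rho\le16\nu\rho\Big(\frac td+\frac{3u}{nt}\Big)\le64\nu\rho\Big(\sqrt{\frac u{nd}}+\frac un\Big)\le\frac{\lambda\rho}2.\qquad\square$$
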